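\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\p}{\mathbf p}
\newcommand{\y}{\mathbf y}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\osc}{osc}

\title{Bit-Exact Parallelization without Per-Step Communication\\ for Typical Runs of Reversible Fixed-Point Particle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed particle codes that reproduce their sequential counterpart exactly either exchange ghost particles in every time step or widen the ghost layer in proportion to the number of steps skipped. We prove that for small time steps $h$ and typical inputs both can be avoided. We consider explicit short-range methods with Lipschitz and tame (e.g., piecewise polynomial) interactions, rounded deterministically to fixed-point numbers with $\Theta(\log(1/h))$ fractional bits. The numbers of particles and steps are polynomial in $1/h$. The central result is a propagation bound that includes round-off. Take any configuration with bounded density and bounded particle properties. For all but a polynomially small fraction of the values of its lowest bits, every bit of a particle's trajectory over $h^{-1+\varepsilon}$ steps is determined by the particles within a distance independent of $h$. This yields a self-checking scheme that never accepts a wrong result. It performs $T$ steps with $O(1+Th^{1-\varepsilon})$ neighbor exchanges, one global reduction, and a constant factor more cell updates. Given enough bits, it accepts with high probability for velocity-Verlet molecular dynamics with a sufficiently smooth non-negative pair potential, started from the Gibbs distribution of the modified energy. The same holds for reversible methods composed of shears, started from any randomly perturbed state, over physical times $O(\log(1/h))$ and as long as density and properties stay bounded. Neither the exceptional inputs nor the loss $h^\varepsilon$ can be removed from the propagation bound.
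\end{abstract}

\noindent\textbf{Keywords:} particle methods, distributed memory, bitwise reproducibility, communication avoidance, round-off, molecular dynamics

\section{Introduction}

Short-range particle methods, such as molecular dynamics, are run on distributed-memory computers by dividing space among processes \cite{Plimpton}. Before each time step, a process imports copies of nearby particles, its \emph{ghosts}. Adding processes shortens the computation in a step, but not the latency of this exchange. The number of exchanges therefore limits the speed of long simulations. At the same time, several codes are designed to return the same bits on any number of processes, which makes runs reproducible and testable \cite{Anton,NORI}.

Pahlke and Sbalzarini \cite{PS} used a formal definition of particle methods \cite{BS} to prove that a cell-list scheme with an exchange in every step is equivalent to the sequential method. This raises the question of how much of that communication is forced by equivalence. The dependency graph suggests that all of it is. A step carries information over one cutoff radius, so skipping $m$ exchanges calls for a ghost layer of depth $m$ \cite{DingHe}. For schedules of the dependency graph of a $d$-dimensional stencil, Solomonik et al.\ \cite{SCKD} proved a corresponding trade-off: synchronizing every $m$ steps costs work of order $m^d$ per step. Communication-optimal force evaluation \cite{Driscoll} lowers the cost within a step, but still communicates in each one.

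Physical signals are much slower. With time step $h$ they advance by $O(h)$ per step, up to rapidly decaying tails \cite{LR,MPPT}. Overlapping waveform relaxation exploits such decay to approximate the solution \cite{GS}. Approximation does not give equivalence, however. Rounding is discontinuous and can turn an arbitrarily small influence into a full unit in the last place. We give an example in which this happens at every particle along a chain, so that a disturbance travels a fixed distance per step, however small $h$ is. The closest exact result known to us is by Liu and Yin \cite{LY}, who reproduce single-site Markov chains in fewer rounds than their dependency depth. Their argument uses the fresh randomness of every update, which a deterministic integrator does not have.

Here, we prove that deterministic round-off typically propagates almost as slowly as physical signals. We assume fixed-point arithmetic with a sufficient number $\Theta(\log(1/h))$ of bits, tame Lipschitz interactions, and numbers of particles and steps polynomial in $1/h$.
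\begin{itemize}
\item Theorem~\ref{thm:screen} concerns any state with bounded density and properties. For most values of its lowest bits, a ghost layer of \emph{constant} depth gives the exact result for $h^{-1+\varepsilon}$ steps.
\item Theorem~\ref{thm:equiv} shows that a local check detects all failures, for every input.
\item Theorems~\ref{thm:noneq} and~\ref{thm:md} show that whole runs pass the check with high probability. The first covers reversible methods from randomly perturbed initial states, for logarithmic physical time, while density and properties stay bounded. The second covers equilibrium molecular dynamics for polynomial time. For sufficiently smooth non-negative potentials it makes no assumption on the trajectory.
\end{itemize}
In these cases, a physical time $\tau\ge1$ takes $O(\tau h^{-\varepsilon})$ exchanges instead of $\tau/h$, even with one cell per process. The sequential method is not modified, and the only randomness is in the initial state.

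The proof borrows several ideas. We sum oscillations along trajectories and average them using near-incompressibility, as Crippa and De Lellis \cite{CDL} do for rough vector fields. We count rounding thresholds by a covering argument of Vitushkin type \cite{YC}. We isolate exceptional particles as in disagreement percolation \cite{BM}. Computing speculatively and checking afterward is familiar from optimistic simulation \cite{Jefferson}, and perturbing an arbitrary input from smoothed analysis \cite{ST}.

\section{Background}

\subsection{Terminology and Notation}

\begin{notation}
We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the binary logarithm. Bold symbols denote tuples of particles. Constants depend only on the method and on parameters declared fixed. The value of $C$ may change between occurrences.
\end{notation}

\begin{notation}
The cutoff radius is $1$. The \textbf{domain} is the torus $(\R/S\Z)^d$ with integer $S\ge8$. The \textbf{cells} are the cubes $z+[0,1)^d$ with integer $z$. The distance of two cells is that of their corners $z$.
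\end{notation}

\begin{defi}
Let $\delta=2^{-b}$. A \textbf{rounding} is a non-decreasing map $\rd:\R\to\delta\Z$ with $|\rd(y)-y|<\delta$. It acts on vectors component-wise. Examples are truncation and rounding to nearest. Note that $\rd(0)=0$.
\end{defi}

\begin{defi}
A function $g:\R^r\to\R$ is \textbf{tame} if there is a constant $C_g$ such that, for every interval $Y$ and every affine subspace $F$, the sets $F\cap g^{-1}(Y)$ and $F\setminus g^{-1}(Y)$ have at most $C_g$ connected components.
\end{defi}

All semi-algebraic functions are tame, and so are all functions definable in an o-minimal structure. The reason is that the members of a definable family have a uniformly bounded number of components \cite[Ch.~3]{vdD}. Precomposition with an affine map preserves tameness and $C_g$, because the preimage of a set under an affine surjection is a product of that set with a Euclidean space.

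\subsection{Fixed-Point Particle Methods}

A particle $p_j=(x_j,u_j)$ has a position $x_j$ in the domain and further properties $u_j\in\R^q$. All its $n=d+q$ coordinates are multiples of $\delta$. A \emph{state} is a tuple $\p=(p_1,\dots,p_N)$. Throughout, $h\le1/16$ and $\delta\le h^2$.

\begin{defi}\label{def:method}
A \textbf{fixed-point particle method} is a periodic sequence of functions $a_s:\R^q\to\R^n$ and $f_s:\R^d\times\R^q\times\R^q\to\R^n$, $s\ge0$, with the following properties.
\begin{enumerate}
\item $f_s(x,u,u')=0$ for $|x|\ge1$.
\item There is $c_0$ such that, for every $r\ge2$, the functions are bounded by $r^{c_0}$ and $r^{c_0}$-Lipschitz on $|u|,|u'|\le r$.
\item All components of $a_s$ and $f_s$ are tame.
\end{enumerate}
Step $s$ takes $\p(s)$ to $\p(s+1)$ by the simultaneous update
\begin{equation}\label{eq:step}
p_j\ \leftarrow\ p_j+\rd\big(h\,a_s(u_j)\big)+\sum_{k\ne j}\rd\big(h\,f_s(x_j-x_k,u_j,u_k)\big),
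\end{equation}
where $x_j-x_k$ is the shortest periodic difference.
\end{defi}

The additions in \eqref{eq:step} are exact. In the language of \cite{PS}, the interact function adds one term to an accumulator, and the evolve function applies and clears the accumulator. This is an order-independent pull method without global operations.

\begin{defi}
The method is \textbf{reversible} if every step is a shear. This means that the $n$ coordinates split into two groups such that $a_s$ and $f_s$ depend only on the first group and have non-zero components only in the second.
\end{defi}

A shear is a bijection on states, and its inverse subtracts the increments in \eqref{eq:step}. Such bitwise reversible integrators are well known \cite{LV,JANUS}. The main example is \emph{velocity Verlet} with an even pair potential $\phi$. Here $u=v$ is the velocity, and one period, or \emph{cycle}, has three steps: a half kick $f=(0,-\nabla\phi(x)/2)$, a drift $a=(v,0)$, and another half kick.

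\begin{defi}
Let $\nu\ge2$ be an integer. A state is \textbf{$\nu$-regular} if every cell holds at most $\nu$ particles and all $u_j\in[-\nu,\nu)^q$. Let $w=2^{\lceil\log(1/h)\rceil}$. A \textbf{box} is the set of all states that agree with a given state except in the lowest $\log w$ bits of each coordinate.
\end{defi}

Thus each coordinate in a box ranges over a set $\delta\{iw,\dots,iw+w-1\}$ with $i\in\Z$, and $w\delta\le1/8$. Either all states of a box are $\nu$-regular or none is.

\begin{defi}
For a set $I$ of particles, the \textbf{isolated run} $\p^I(s)$ is the run of \eqref{eq:step} from the state $\p$ with all other particles deleted. The state $\p$ is \textbf{$(m,R)$-screened} if
\[
p^I_j(s)=p_j(s)\qquad(0\le s\le m)
\]
for every $j$ and every $I$ that contains all particles initially within distance $R$ of $x_j$.
\end{defi}

\section{Distributed Particle Methods with Windowed Ghost Exchange}

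We divide the steps into \emph{windows} of length $m$, a multiple of the period. The last window may be shorter. We write
\[
\theta=hm .
\]
Each process owns a cubic block of $\ell^d$ cells, where $\ell$ divides $S$. The choice $\ell=1$ is the decomposition of \cite{PS}. An \emph{exchange} is one communication of every process with its adjacent processes. An \emph{interface cell} is a cell within distance $2$ of a cell with a different owner. Particles carry their index. Figure~\ref{fig:scheme} defines the scheme for an integer depth $R\ge1$.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
For each window, the process owning block $Q$ does the following.
\begin{enumerate}
\item \textbf{Copy.} Import the set $I_Q$ of particles in cells within distance $R+2$ of $Q$.
\item \textbf{Step.} Compute the isolated run of $I_Q$ through the window.
\item \textbf{Check.} Raise a flag if any particle of this run moves farther than $1/2$ from its starting position. For each interface cell $z$ within distance $2$ of $Q$, also compute the isolated run of the set $I_z\subseteq I_Q$ of particles in cells within distance $R$ of $z$. Raise a flag if a particle starting in $z$ has different trajectories in the two runs.
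\item \textbf{Collect.} Keep the particles that started in $Q$, with their final values from item 2, and pass each to the owner of its new cell. A process that has raised a flag discards its particles instead.
\end{enumerate}
After the last window, combine the flags in one global reduction. \textbf{Accept} if none was raised, and \textbf{reject} otherwise.}}
\caption{The windowed scheme. Items 2 and 3 involve no communication.}\label{fig:scheme}
\end{figure}

The scheme uses the sequential code as a black box and supplies no boundary values at the outer edge of the ghost layer. A rejected run can be repeated with any exact implementation.

\subsection{Lemmata}

The lemmata are proved in Appendix~\ref{app}. Fix a $\nu$-regular box with lowest corner $\p^\circ$. Call distinct particles \emph{adjacent}, $j\sim k$, if $|x^\circ_j-x^\circ_k|\le2$. A ball of radius $r$ in this graph has at most $\nu(4r+1)^d$ particles. For a set $I\ni j$ and a tuple $\y=((x_k,u_k))_{k\in I}$, let
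\[
J^I_j(s,\y)=\rd\big(h\,a_s(u_j)\big)+\sum_{k\in I,\ k\sim j}\rd\big(h\,f_s(x_j-x_k,u_j,u_k)\big).
\]
Distances between $\y$ and $\p^\circ$ refer to the particles in $I$.

\begin{lemma}\label{lem:basic}
There is a constant $c_1$ such that, with $L=\nu^{c_1}$, all $\y,\y'$ within distance $2$ of $\p^\circ$ satisfy
\begin{equation}\label{eq:lip}
|J^I_j(s,\y)|\le Lh,\qquad |J^I_j(s,\y)-J^I_j(s,\y')|\le Lh\,|\y-\y'|+L\delta .
\end{equation}
Within distance $1/2$ of $\p^\circ$, $J^I_j$ is the increment in \eqref{eq:step}. If $L\theta\le1/4$, then during $m$ steps every isolated run from the box changes each coordinate by at most $L\theta$ and stays within distance $1/2$ of $\p^\circ$.
\end{lemma}

The term $L\delta$ in \eqref{eq:lip} is the obstacle to exactness. The next two lemmata remove it on average.

\begin{lemma}\label{lem:tame}
Let $g:\R^r\to\R$ be tame and let $Y$ be an interval. Divide an axis-parallel cube into $k^r$ equal closed subcubes. At most $Ck^{r-1}$ of them meet both $g^{-1}(Y)$ and its complement, where $C$ depends only on $r$ and $C_g$.
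\end{lemma}

For a lattice tuple $\y$ within distance $1$ of $\p^\circ$ and an integer $D\ge1$, define
\[
\osc^I_j(s,\y,D)=\delta^{-1}\max_{\y'}|J^I_j(s,\y')-J^I_j(s,\y)|,
\]
where $\y'$ ranges over the lattice tuples with $|\y'-\y|\le\min(D\delta,1)$.

\begin{lemma}\label{lem:osc}
The constant $c_1$ can be chosen so that the following also holds. Let $Z$ be an axis-parallel lattice cube within distance $1$ of $\p^\circ$ with $w'$ points per side, where $1/h\le w'\le4/h$. Then the mean of $\osc^I_j(s,\y,D)$ over $\y\in Z$ is at most $LhD$.
\end{lemma}

For the remaining lemmata, assume
\begin{equation}\label{eq:small}
\theta\le(\nu b)^{-c}
\end{equation}
and put
\[
M=\lceil\theta^{-1/2}\rceil,\qquad K=\Big\lceil\frac{2b}{\log(1/\theta)}\Big\rceil,\qquad V=\nu(8K+13)^d .
\]
Then $M^K\ge1/\delta$, and $V$ bounds the size of graph balls of radius $2K+3$. For $\theta\le1/4$ we have $K\le b$. We can therefore fix the constant $c$ so large that \eqref{eq:small} implies
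\begin{equation}\label{eq:conseq}
L\theta\le\tfrac14,\qquad e^{2L\theta nV}\le2,\qquad 4V^2(K+1)L\,\theta^{1/4}\le1 .
\end{equation}

Let $B=B_j$ be the graph ball of radius $K+1$ around $j$. Consider the condition
\begin{equation}\label{eq:calm}
\sum_{0\le r<s}\osc^B_k\big(r,\p^B(r),M^i\big)<M^{i-1}\qquad\text{for all }k\in B,\ 0\le i\le K .
\end{equation}
We call $j$ \emph{calm} if \eqref{eq:calm} holds for $s=m$. This depends only on the initial coordinates of the particles in $B_j$.

\begin{lemma}\label{lem:shield}
If $j$ is calm, then $p^I_j(s)=p_j(s)$ for all $I\supseteq B_j$ and $0\le s\le m$.
\end{lemma}

\begin{lemma}\label{lem:prob}
If $\p$ is uniformly distributed in the box, then $j$ fails to be calm with probability at most $\theta^{1/4}/V$.
\end{lemma}

\subsection{Proof of Equivalence and of the Propagation Bound}

\begin{theorem}[Equivalence]\label{thm:equiv}
Consider any fixed-point particle method and any initial state.
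\begin{enumerate}
\item[(a)] If the scheme accepts, its result equals the sequential result bit for bit.
\item[(b)] The scheme accepts if $L\theta\le1/4$ and the sequential state at the start of every window is $\nu$-regular and $(m,R)$-screened.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By induction it suffices to treat one window that starts from the correct state and raises no flag. Let $y_k(s)$ be the trajectory of particle $k$ as computed by its owner in item 2. Let $j$ start in $Q$. Every particle stays within $1/2$ of its starting position, both in the run of $I_Q$ and in $\y(s)$. In both, $j$ can therefore interact only with particles $k$ whose starting cell $z$ is within distance $2$ of its own. All of these belong to $I_Q$.

If $z$ lies in $Q$, the run of $I_Q$ gives $k$ the trajectory $y_k$ by definition. Otherwise $z$ is an interface cell. Then the owners of $Q$ and of $z$ have both compared their trajectory of $k$ with that in the run of $I_z$, so the run of $I_Q$ again gives $y_k$. Hence $y_j(s+1)$ is obtained from $\y(s)$ by \eqref{eq:step}. This holds for all $j$, so $\y$ is the sequential run.

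(b) Suppose a window starts from the sequential state. The displacement test passes by Lemma~\ref{lem:basic}. For a particle starting in a checked cell $z$, both $I_Q$ and $I_z$ contain all particles within distance $R$. Both runs give its sequential trajectory, so no flag is raised. By (a), the next window starts from the sequential state.
\end{proof}

\begin{theorem}[Propagation bound]\label{thm:screen}
For every fixed-point particle method there is a constant $c$ with the following property. Let $\theta=hm\le(\nu b)^{-c}$, let $0<\eta<1$, and let
\begin{equation}\label{eq:R}
R\ \ge\ 15\,\Big\lceil\frac{2b}{\log(1/\theta)}\Big\rceil\,\Big\lceil\frac{4\log(N/\eta)}{\log(1/\theta)}\Big\rceil .
\end{equation}
Then in every $\nu$-regular box, all but a fraction $\eta$ of the states are $(m,R)$-screened.
\end{theorem}

\begin{proof}
Let $\p$ be uniform in the box, so that the particles are independent. Put $t=\lceil4\log(N/\eta)/\log(1/\theta)\rceil$ and $r=t(2K+3)$. A \emph{long path} from $j$ is a path of non-calm particles from $j$ to a particle at graph distance $r$ from $j$.

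\emph{Long paths are unlikely.} Given a long path, set $j_0=j$. For $0\le i<t$, let $j_{i+1}$ be the successor of the last vertex of the path within graph distance $2K+2$ of $j_i$. This successor exists, because $j_i$ is within distance $i(2K+3)$ of $j$ and hence at distance at least $2K+3$ from the end of the path. Consecutive $j_i$ have distance exactly $2K+3$, and any two have at least that distance. For given $j$ there are thus at most $V^t$ possible sequences $j_1,\dots,j_t$. The balls $B_{j_i}$ are disjoint, so the events that $j_i$ is not calm are independent. By Lemma~\ref{lem:prob}, the probability that any long path exists is at most
\[
N\,V^t\,(\theta^{1/4}/V)^t=N\theta^{t/4}\le\eta .
\]

\emph{A state without long paths is screened.} Let $I$ contain all particles within distance $R$ of $x_j$. Since $2(r+K+1)+1\le15tK\le R$, the set $I$ contains the graph ball of radius $r+K+1$ around $j$. If $j$ is calm, Lemma~\ref{lem:shield} gives the claim. Otherwise let $X$ be the connected component of $j$ among the non-calm particles. It lies within graph distance $r-1$ of $j$. Every particle $k\notin X$ adjacent to $X$ is calm and has $B_k\subseteq I$. By Lemma~\ref{lem:shield}, these particles have the same trajectory in the run of $I$ as in the full run. The increments of the particles in $X$ depend only on $X$ and on these particles. Induction on $s$ shows that the two runs agree on $X$, and in particular at $j$.
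\end{proof}

\section{Bounds on Communication and Parallel Scalability}

Fix $0<\varepsilon<1$, an integer $\alpha\ge1$, and $\gamma\ge2$. We let $h\to0$ and consider $T$ steps with
\begin{equation}\label{eq:regime}
N,T\le h^{-\alpha},\qquad b=\lceil\gamma\log(1/h)\rceil,\qquad R=15\,\lceil4\gamma/\varepsilon\rceil\,\lceil16\alpha/\varepsilon\rceil .
\end{equation}
Let $m$ be the largest multiple of the period not exceeding $h^{-1+\varepsilon}$. The depth $R$ is independent of $h$, $N$, and $T$. Since $\theta\le h^\varepsilon$, Theorem~\ref{thm:screen} applies for small $h$ with
\[
\eta=h^{2\alpha+1}\qquad\text{and any}\qquad 2\le\nu\le\lceil\log(1/h)\rceil .
\]

\paragraph{Cost.}
Copying takes $\lceil(R+2)/\ell\rceil$ exchanges with forwarding, and collecting takes one. The number of exchanges is therefore
\begin{equation}\label{eq:cost}
\lceil T/m\rceil\,\big(\lceil(R+2)/\ell\rceil+1\big)=O\big(1+Th^{1-\varepsilon}\big).
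\end{equation}
A \emph{cell update} advances by one step the particles that started in one cell. On regular states it takes $O(\nu^2)$ interactions. A scheme that communicates in every step performs $\ell^d$ cell updates per process and step. The windowed scheme checks $O(\ell^{d-1})$ interface cells, so it performs at most
\[
(\ell+2R+4)^d+O(\ell^{d-1})(2R+1)^d=\ell^d\big(1+O(R^d/\ell)\big).
\]
The overhead is a constant factor for $\ell=1$, and this factor tends to $1$ as $\ell$ grows.

It remains to show that the scheme accepts. Later windows receive no new randomness, so we must show that the dynamics does not steer the state into the exceptional set of Theorem~\ref{thm:screen}. This is where reversibility enters.

\paragraph{Runs from perturbed initial states.}

\begin{theorem}\label{thm:noneq}
Fix a reversible method and $\nu\ge2$. Assume \eqref{eq:regime} with $\gamma\ge(4L+10)\alpha$, and let $hT\le\alpha\log(1/h)$. Take any state and replace the lowest $\lfloor b/2\rfloor$ bits of each coordinate by independent uniform bits. For all sufficiently small $h$,
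\[
\Pr[\text{the sequential run stays $\nu$-regular and the scheme rejects}]\le h^\alpha .
\]
\end{theorem}

\begin{proof}
The initial state is uniform in a lattice cube $Z_0$ with $2^{\lfloor b/2\rfloor}$ points per side. Let $Z_s$ be the image of $Z_0$ after $s$ steps, so that $|Z_s|=|Z_0|$. Put $\Gamma=e^{LhT}(w+LT)$. For small $h$ we have $\Gamma+1\le h^{-2L\alpha-\alpha-1}$ and $\Gamma\delta\le1/4$. Call $\p\in Z_0$ \emph{deep} if all states within distance $\Gamma\delta$ of $\p$ lie in $Z_0$. Then
\[
\Pr[\p\text{ is not deep}]\le 2(\Gamma+1)Nn\,2^{-\lfloor b/2\rfloor}=O(h^{\alpha+1}).
\]

Let $\p$ be deep and let $\p(0),\dots,\p(s)$ be regular. Take any $\p'(s)$ in the box of $\p(s)$ and run it backward. Write $D_r=|\p(r)-\p'(r)|/\delta$, so that $D_s\le w$. If $D_{r+1}\le\Gamma$, both states at time $r+1$ are within $1/2$ of the corner of the regular box of $\p(r+1)$. The inverse step subtracts the increments evaluated at these states. Lemma~\ref{lem:basic} gives $D_r\le(1+Lh)D_{r+1}+L$. By backward induction, $D_r\le(1+Lh)^{s-r}(w+L(s-r))\le\Gamma$. Hence $\p'(0)\in Z_0$, and the entire box of $\p(s)$ lies in $Z_s$.

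By Theorem~\ref{thm:screen}, the regular boxes contained in $Z_s$ hold at most $\eta|Z_0|$ unscreened states. Each has exactly one preimage in $Z_0$. Summing over the windows and using Theorem~\ref{thm:equiv}(b) bounds the probability in question by $T\eta+O(h^{\alpha+1})=O(h^{\alpha+1})$.
\end{proof}

\paragraph{Long runs of molecular dynamics.}
The preceding argument ends when chaos has amplified round-off to the size of the perturbation. In equilibrium we can continue far beyond that time. Let
\[
H=\tfrac12\sum_j\|v_j\|^2+\sum_{j<k}\phi(x_j-x_k),
\]
and let $\Phi_h$ be one Verlet cycle without rounding. We use the following consequence of the symmetric Baker--Campbell--Hausdorff formula \cite[Chs.~III and~IX]{HLW}. There are functions $H_r$, each a universal linear combination of iterated Poisson brackets of $r+1$ copies of the kinetic and potential energies, such that the \emph{modified energy} $H^{(h)}=H+\sum_{2\le r<2\alpha}h^rH_r$ satisfies
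\begin{equation}\label{eq:bch}
H^{(h)}(\Phi_h\p)-H^{(h)}(\p)=O(h^{2\alpha+1})\qquad\text{as $h\to0$, for each fixed $\p$ and smooth $\phi$.}
\end{equation}

Now fix $\beta,\rho>0$ and an even potential $\phi\in C^{4\alpha}(\R^d)$ that vanishes for $|x|\ge1$ and has tame first derivatives. An example is $\phi(x)=\max(0,1-\|x\|^2)^{4\alpha+1}$. Let $N\le\rho S^d$ and $\nu=\lceil\log(1/h)\rceil$. Define the Gibbs distribution
\begin{equation}\label{eq:gibbs}
\mu(\p)\ \propto\ e^{-\beta H^{(h)}(\p)}\qquad\text{on the $\nu$-regular states.}
\end{equation}
Let $\Psi$ be one rounded Verlet cycle. Call a state \emph{safe} if every cell holds fewer than $\nu/3^d$ particles and all $|v_j|\le\nu/2$. The next two lemmata hold for small $h$ and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:energy}
For $\nu$-regular states:
\begin{enumerate}
\item[(a)] $|H^{(h)}(\Psi\p)-H^{(h)}(\p)|\le N\nu^C(h^{2\alpha+1}+\delta)$.
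\item[(b)] $H^{(h)}$ varies by at most $N\nu^Cw\delta$ on a box.
\item[(c)] $|H^{(h)}-H|\le N\nu^Ch^2$. Moreover, $H^{(h)}-H$ differs by at most $\nu^Ch^2$ between two states that differ in one particle.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:safe}
If $\p$ is safe, then $\Psi\p$ is $\nu$-regular. If $\phi\ge0$, the $\mu$-probability of the unsafe states tends to zero faster than any power of $h$.
\end{lemma}

\begin{theorem}\label{thm:md}
Let $\phi,\beta,\rho,\nu$ be as above, and assume \eqref{eq:regime} with $\gamma\ge2\alpha+1$. Run velocity Verlet, with any rounding, from a state drawn from $\mu$. For all sufficiently small $h$:
\begin{enumerate}
\item[(a)] The probability that the sequential run stays $\nu$-regular and the scheme rejects is at most $h^\alpha$.
\item[(b)] If $\phi\ge0$, then with probability at least $1-h^\alpha$ the scheme accepts. It then returns the sequential result bit for bit, after $O(1+Th^{1-\varepsilon})$ exchanges and one global reduction.
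\item[(c)] If $N\le h^{-2+\varepsilon}$, both statements also hold with $H$ in place of $H^{(h)}$ in \eqref{eq:gibbs}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G_s$ be the event that $\p,\Psi\p,\dots,\Psi^s\p$ are regular, where $s\le T$. On $G_s$, Lemma~\ref{lem:energy}(a) bounds the total change of $H^{(h)}$ by $2h\nu^C$, which tends to zero. Hence $\mu(\p)\le2\mu(\Psi^s\p)$ on $G_s$. As $\Psi$ is injective, every set $E$ of regular states satisfies
\begin{equation}\label{eq:transport}
\Pr[G_s\text{ and }\Psi^s\p\in E]\le2\mu(E).
\end{equation}
By Lemma~\ref{lem:energy}(b), $H^{(h)}$ varies by at most $2h^\alpha\nu^C$ on a box, so $\mu$ varies there by at most a factor $2$. By Theorem~\ref{thm:screen}, the set $E_1$ of regular unscreened states has $\mu(E_1)\le2\eta$. Summing \eqref{eq:transport} over the windows and using Theorem~\ref{thm:equiv}(b) proves (a), with the bound $4T\eta=O(h^{\alpha+1})$.

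For (b), let $E_2$ be the set of regular unsafe states. If the scheme rejects, there is a first $s\le T$ for which $\Psi^s\p$ is not both safe and screened. By Lemma~\ref{lem:safe}, $G_s$ holds, and so $\Psi^s\p\in E_1\cup E_2$. By \eqref{eq:transport} and Lemma~\ref{lem:safe}, this has probability at most $2(T+1)\mu(E_1\cup E_2)=O(h^{\alpha+1})$. The remaining claims are Theorem~\ref{thm:equiv}(a) and \eqref{eq:cost}.

For (c), Lemma~\ref{lem:energy}(c) gives $|H^{(h)}-H|\le h^\varepsilon\nu^C\to0$. The two initial distributions then differ by at most a factor $2$, which the bounds $O(h^{\alpha+1})$ absorb.
\end{proof}

\paragraph{Limits of the propagation bound.}
Both examples below use $d=1$ and a torus so large that periodicity plays no role. The first shows that the exceptional states of Theorem~\ref{thm:screen} exist in ordinary molecular dynamics.

\begin{proposition}\label{prop:domino}
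Consider velocity Verlet with rounding to nearest, ties to even, and a non-zero potential as above with $\phi'\le0$ on $(0,\infty)$. There are constants $r_0>0$ and $\nu$ such that, for all sufficiently small $\theta=hm$, some $\nu$-regular state is not $(m,R)$-screened for any $R<r_0\lfloor m/3\rfloor$.
\end{proposition}

\begin{proof}
Let $r_*$ be the largest lattice distance at which the impulse $\rd(-h\phi'(r_*)/2)$ is positive, and call this impulse $\Delta$. Since $\delta\le h^2$, we have $r_*\ge r_0$ for some constant $r_0>0$ and small $h$. The impulse vanishes at distance $r_*+\delta$, so $\delta\le\Delta\le C\delta$. Let $v_*$ be the largest lattice velocity with $\rd(hv_*)=0$. For small $h$,
\[
\rd(h(v_*+\delta))=\rd(h(v_*+2\Delta))=\delta .
\]
Place particles $j=0,\dots,m$ at $x_j=j(r_*+\delta)$. Give particle $0$ the velocity $v_*+\delta$ and all others the velocity $v_*$. This state is regular for a constant $\nu$. By Lemma~\ref{lem:basic}, for small $\theta$ only consecutive particles exchange impulses during $m$ steps.

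Without particle $0$, nothing ever changes. With it, particle $0$ moves by $\delta$ in the first drift. Suppose particle $i-1$ first moves in cycle $i$, by $\delta$. Then particle $i$ receives $\Delta$ in each of the next two half kicks, and first moves in cycle $i+1$, by $\delta$. By induction, particle $\lfloor m/3\rfloor$ changes its velocity within $m$ steps. Its initial distance from particle $0$ is at least $r_0\lfloor m/3\rfloor$.
\end{proof}

The second example shows that a constant depth forces a polynomial loss in the window length, whatever the lowest bits are.

\begin{proposition}\label{prop:lower}
There is a fixed-point particle method with the following property. For every integer $R\ge1$ and all sufficiently small $h$, some $2$-regular box contains no $(m,R)$-screened state if $m\ge10R\,h^{-1+1/(2R)}$.
\end{proposition}

\begin{proof}
Take $q=1$, $a=0$, and $f=(0,\psi(x)u')$. Here $\psi$ is continuous and piecewise linear, equals $1$ on $[5/8,7/8]$, and vanishes outside $(1/2,1)$. Let $r=2R$. Use the box with corner $x^\circ_j=3j/4$ for $0\le j\le r$, $u^\circ_0=1$, and $u^\circ_j=0$ otherwise. The update is $u_j\leftarrow u_j+\rd(hu_{j-1})$ for $j\ge1$.

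It suffices to treat $m=\lceil5rh^{-1+1/r}\rceil$, for which $r\le m\le1/h$ when $h$ is small. Start from the corner and omit rounding. Then $u_r(m)=\binom mrh^r\ge(hm/r)^r\ge25h$, whereas $u_r(m)=0$ without particle $0$. In either run, the lowest bits and the rounding change $u_r(m)$ by at most $e^{hm}(w+m)\delta\le9h$. The two values therefore differ, although particle $0$ is farther than $R$ from particle $r$.
\end{proof}

\section{Conclusions and Discussion}

Exact equivalence with a sequential particle method does not by itself require communication in every step. For the fixed-point methods of Definition~\ref{def:method}, the last bit of a typical regular state spreads over only a constant distance in $h^{-1+\varepsilon}$ steps. In the settings of Theorems~\ref{thm:noneq} and~\ref{thm:md}, reversibility preserves this property throughout the run. The number of exchanges is then governed by the physical time, up to a factor $h^{-\varepsilon}$. This does not contradict \cite{SCKD}, because the scheme is not a schedule of the dependency graph. It computes wrong values near the edge of the ghost layer, and these typically leave no trace in the interior.

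The results have limitations. They are asymptotic in $h$, our constants are large, and we claim no speed-up at the step sizes used in practice. Each increment must be rounded once from its exact value. This is possible with integer arithmetic for piecewise polynomial forces, but floating-point state and approximate force evaluation are not covered. Neither are singular potentials, the creation of particles, or global operations. For irreversible methods we guarantee acceptance only for a single window, although Theorem~\ref{thm:equiv}(a) still excludes wrong results.

Three questions remain open. For windows of length $h^{-1+\varepsilon}$, the depth needed in Theorem~\ref{thm:screen} lies between the orders $1/\varepsilon$ and $1/\varepsilon^2$, and we do not know the true order. We also do not know whether runs far from equilibrium stay screened for polynomial times, or which dissipative methods stay screened beyond the first window.

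\appendix
\section{Proofs of Lemmata}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We identify the tuples within distance $2$ of $\p^\circ$ with a Euclidean cube. For $j\sim k$, the difference $x_j-x_k$ then has a representative of norm at most $6$ that is affine in $\y$. Since $S\ge8$, $f_s$ takes the same value on it as on the shortest difference. Moreover, $|u_k|\le2\nu$.

There are at most $5^d\nu$ terms in $J^I_j$. Each has norm at most $h(2\nu)^{c_0}+\delta$. Each differs between $\y$ and $\y'$ by at most $2h(2\nu)^{c_0}|\y-\y'|+2\delta$. This gives \eqref{eq:lip}. Within distance $1/2$ of $\p^\circ$, non-adjacent particles are more than $1$ apart and contribute $\rd(0)=0$. The last claim follows by induction on the step, as $w\delta+L\theta\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Call a set \emph{mixed} if it meets both $E=g^{-1}(Y)$ and its complement. In each mixed subcube choose a mixed face of least dimension $e$. Then $e\ge1$. A face belongs to at most $2^r$ subcubes, and the $e$-dimensional faces lie in $\binom re(k+1)^{r-e}$ affine subspaces of dimension $e$. It suffices to bound the number of chosen faces in one such subspace $F$ by a constant.

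If $e=1$, a mixed edge contains one of the at most $2C_g$ boundary points of $E\cap F$. Each such point lies in at most two edges in $F$.

If $e\ge2$, no facet of the chosen face is mixed. Non-opposite facets intersect, so the whole relative boundary lies in one of the sets $F\cap E$ and $F\setminus E$. The other set meets the face but not its boundary. One of its components therefore lies in the relative interior of the face. These interiors are disjoint, so there are at most $2C_g$ such faces.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
It suffices to prove a bound $\nu^ChD$ and then enlarge $c_1$. For $D\ge1/h$, this bound holds pointwise by \eqref{eq:lip}. Let $D<1/h$. There are $O(\nu)$ scalar terms in $J^I_j$, so it suffices to treat one term $\rd(hg)$. Here $g$ depends on $r\le2n$ coordinates. It is tame with a constant depending only on the method, and it is $\nu^C$-Lipschitz within distance $2$ of $\p^\circ$. We project $Z$ to these $r$ coordinates.

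Cover the $D\delta$-neighborhood of $Z$ by a cube made of $k^r$ subcubes of side $D\delta$, where $k=\lceil w'/D\rceil+2\le4w'/D$. This cube stays within distance $2$ of $\p^\circ$, and its side is at most $16\delta/h$. So $hg$ varies on it by at most $\nu^C\delta$, and $\rd(hg)$ takes at most $\nu^C$ values. Since $\rd$ is monotone, each level set is the preimage of an interval under $g$. By Lemma~\ref{lem:tame}, $\rd(hg)$ is non-constant on at most $\nu^Ck^{r-1}$ subcubes.

Two points at distance at most $D\delta$ lie in intersecting closed subcubes. If $\rd(hg)$ differs between the points, it is non-constant on one of these subcubes. The fraction of points of $Z$ with non-zero oscillation is therefore at most
\[
\nu^Ck^{r-1}\,3^r(D+1)^r/(w')^r\le\nu^{C'}D/w'\le\nu^{C'}hD .
\]
At these points the oscillation is at most $\nu^ChD+2\le\nu^C+2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shield}]
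Let $B=B_j\subseteq I$. For $k\in B$ define the integer
\[
e_k=\delta^{-1}\max_{s\le m}|p^I_k(s)-p^B_k(s)| .
\]
By Lemma~\ref{lem:basic}, $e_k\le1/\delta\le M^K$ on all of $B$. Suppose that, for some $0\le i\le K$, we have $e_k\le M^i$ within graph distance $i+1$ of $j$. Let $k$ be within distance $i$ of $j$. All particles adjacent to $k$ lie in $B$, so both runs use the same increment function for $k$. Its arguments differ by at most $\min(M^i\delta,1)$. Since the runs start from the same values, \eqref{eq:calm} gives
\[
e_k\le\sum_{s<m}\osc^B_k\big(s,\p^B(s),M^i\big)<M^{i-1}.
\]
Descending from $i=K$ to $i=0$ yields $e_j<1/M$, that is, $e_j=0$. The same argument applies with $I$ replaced by the set of all particles. Hence $p^I_j(s)=p^B_j(s)=p_j(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
We work with the isolated run of $B=B_j$. Let $\Omega$ be the box restricted to $B$, so that $|\Omega|=w^{n|B|}$ and $|B|\le V$. Let $\Omega_s\subseteq\Omega$ be the set of initial values satisfying \eqref{eq:calm} for $s$. Then $\Omega=\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_m$, and we must bound the probability of $\Omega\setminus\Omega_m$.

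\emph{The image of $\Omega$ fits in a slightly larger cube.} Let $D_s\delta$ be the diameter of $\{\p^B(s):\p\in\Omega\}$. Then $D_0=w-1$, and $D_{s+1}\le(1+Lh)D_s+L$ by \eqref{eq:lip}. Using $m\le\theta w$, we get for $s\le m$
\[
D_s+1\le e^{L\theta}(w+Lm)\le we^{2L\theta}.
\]
The image thus lies in a lattice cube $Z_s$ with $w'=\lfloor we^{2L\theta}\rfloor$ points per side. By \eqref{eq:conseq}, $|Z_s|\le2|\Omega|$ and $1/h\le w'\le4/h$. The cube lies within distance $1/2+w'\delta\le1$ of $\p^\circ$.

\emph{The map $\p\mapsto\p^B(s)$ is injective on $\Omega_s$.} This holds without reversibility. Suppose distinct $\p,\tilde\p\in\Omega_s$ have the same image, and let
\[
E=\delta^{-1}\max_{r\le s}|\p^B(r)-\tilde\p^B(r)| .
\]
Then $1\le E\le1/\delta\le M^K$. Choose $0\le i\le K$ with $M^{i-1}<E\le M^i$. Summing the increments backward from the common endpoint gives
\[
E\le\max_{k\in B}\sum_{r<s}\osc^B_k\big(r,\p^B(r),M^i\big)<M^{i-1},
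\]
a contradiction.

\emph{Averaging.} These two facts and Lemma~\ref{lem:osc} give, for $s<m$,
\[
\mathbb E\big[\mathbf 1_{\Omega_s}\osc^B_k(s,\p^B(s),M^i)\big]\le\frac1{|\Omega|}\sum_{\y\in Z_s}\osc^B_k(s,\y,M^i)\le2LhM^i .
\]
Hence $X_{k,i}=\sum_{s<m}\mathbf 1_{\Omega_s}\osc^B_k(s,\p^B(s),M^i)$ has mean at most $2L\theta M^i$. If $\p\notin\Omega_m$, take the last $s$ with $\p\in\Omega_s$. Condition \eqref{eq:calm} fails for $s+1$, and all indicators up to $s$ equal $1$. So $X_{k,i}\ge M^{i-1}$ for some $k$ and $i$. By Markov's inequality and \eqref{eq:conseq}, this has probability at most
\[
2V(K+1)L\theta M\le4V(K+1)L\theta^{1/2}\le\theta^{1/4}/V .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Expand the Poisson brackets. The bracket of two terms vanishes unless they share a particle. Hence $H$ and each $H_r$ are sums of terms of the following form. A term is a constant times a product of boundedly many velocity components and derivatives of $\phi(x_j-x_k)$ of order less than $2\alpha$. Its particles are connected by the pairs $(j,k)$ that occur in it. Each set of particles carries boundedly many terms.

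Work within distance $1/2$ of the corner of a regular box. There a term vanishes identically unless its particles are connected under $\sim$. So each particle occurs in at most $\nu^C$ non-vanishing terms. These terms and their derivatives up to order $2\alpha+1$ are bounded by $\nu^C$. This proves (c). It also shows that $H^{(h)}$ is $N\nu^C$-Lipschitz in this region, which proves (b).

For (a), consider
\[
F(\xi)=H^{(\xi)}(\Phi_\xi\p)-H^{(\xi)}(\p),\qquad0\le\xi\le h .
\]
For small $h$, the state $\Phi_\xi\p$ stays in the region. The $\xi$-derivatives of its coordinates, of orders $1$ to $2\alpha+1$, are bounded by $\nu^C$. The derivative of $F$ of order $2\alpha+1$ is therefore bounded by $N\nu^C$. The Taylor coefficients of $F$ at $0$ up to order $2\alpha$ are polynomials in the velocities and in derivatives of $\phi$ of order at most $4\alpha$. They vanish for smooth $\phi$ by \eqref{eq:bch}, and hence for our $\phi$ by approximation. Taylor's theorem gives $|F(h)|\le N\nu^Ch^{2\alpha+1}$.

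Finally, each of the three unrounded steps is $\nu^C$-Lipschitz, and rounding changes its result by at most $\nu^C\delta$. So $|\Psi\p-\Phi_h\p|\le\nu^C\delta$, and the Lipschitz bound on $H^{(h)}$ proves (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
One cycle changes each coordinate of a safe state by at most $3Lh<1$. A cell thus receives particles from at most $3^d$ cells, and the velocities stay below $\nu/2+1<\nu$. This proves the first claim.

Let $\phi\ge0$, and condition on all particles except $j$. Put $U(x)=\sum_{k\ne j}\phi(x-x_k)\ge0$. The admissible values of $(x_j,v_j)$ form a product set: $v_j\in[-\nu,\nu)^d$, and the cell of $x_j$ holds fewer than $\nu$ other particles. By Lemma~\ref{lem:energy}(c), the conditional law is, up to a factor $2$, the product law with weights $e^{-\beta U(x)}e^{-\beta\|v\|^2/2}$ on this set.

The mean of $U$ over all lattice positions is at most $2^d\rho\max\phi$. So $U\le C$ on at least three quarters of them. At most $N/\nu\le S^d/4$ cells are inadmissible. Hence at least half of all positions are admissible and have weight at least $e^{-\beta C}$, while no weight exceeds $1$. It follows that $x_j$ lies in a given cell with conditional probability at most $CS^{-d}$. The Gaussian weight gives $|v_j|>\nu/2$ with conditional probability at most $Ce^{-\beta\nu^2/16}$.

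Let $k=\lceil\nu/3^d\rceil$. By successive conditioning, $k$ given particles all lie in a given cell with probability at most $(CS^{-d})^k$. The unsafe states therefore have probability at most
\[
S^d\binom Nk(CS^{-d})^k+CNe^{-\beta\nu^2/16}\le CN\Big(\frac{(C\rho)^{k-1}}{k!}+e^{-\beta\nu^2/16}\Big).
\]
Here $N\le h^{-\alpha}$, and both $k$ and $\nu$ are of order $\log(1/h)$. The bound thus tends to zero faster than any power of $h$.
\end{proof}

\end{document}
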